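\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title{Stabilization from Rest of Force-Controlled Nonholonomic Robots by Time-Invariant Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
No continuous time-invariant feedback asymptotically stabilizes a nonholonomic robot, whether its inputs are velocities or forces. We show that under force control this obstruction can be confined to a thin set of moving states. We consider smooth, bounded kinematics with at least two inputs and bounded degree of nonholonomy, one force per admissible velocity, and a connected free space of finite topological type. We construct a $C^1$ static feedback that respects an energy-type control barrier function. The target is its only equilibrium, is Lyapunov stable in Cartesian coordinates, and attracts almost every safe state. If the free space is diffeomorphic to $\R^n$, the states that do not converge form a submanifold of codimension two, and the robot parks from \emph{every} pose at rest. In other free spaces it parks from rest on any prescribed ball of poses around the target. On compact sets of convergent states, an input-to-state stability estimate holds for all small disturbances, including lateral slip. A second, continuous feedback gives local exponential convergence from rest, also for a rigid body with two torques.
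\end{abstract}

\section{Introduction}

Brockett's condition \cite{brockett,ryan} rules out continuous time-invariant stabilizers for nonholonomic kinematics. It also rules them out when the inputs are forces \cite{bloch}. The two models are therefore usually treated as equally obstructed. One designs a velocity law that gives up some desirable property, and then transfers it to the force level by backstepping.

Time-periodic laws give up time invariance \cite{coron,pomet,mcloskey,mps}. Other designs add controller states \cite{oriolo,transverse}. Laws in polar or similar singular coordinates are discontinuous at the target position \cite{aicardi,astolfi}. Recent polar designs for cars and trailers converge exponentially, but the target is Lyapunov unstable in Cartesian coordinates \cite{bicycle,trailer}. Safety has obstructions of the same kind. For many nonholonomic systems, a compact set with nonzero Euler characteristic cannot be made strictly invariant by continuous feedback \cite{kk,desa}.

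Wang, Han, and Wang \cite{source}, continuing \cite{han}, seek a continuous time-invariant law that parks a force-controlled unicycle safely. They combine a polar control Lyapunov function with a control barrier function (CBF) of the form ``clearance minus kinetic energy.'' Their stability statement is local and holds in polar coordinates. In Cartesian coordinates only convergence is claimed \cite[Remark~3]{source}. They leave open the removal of undesired equilibria, input saturation, and input-to-state stability (ISS). In their simulation and their experiment, as in most parking tasks, the robot starts at rest.

We show that this last circumstance separates force control from velocity control. Under velocity control the state is the pose, so Brockett's condition forces a failure at some initial poses. Under force control the failure can be placed at nonzero velocities. The contributions are as follows.
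\begin{enumerate}
\item Theorem~\ref{thm:main} treats the force-controlled systems and free spaces of Assumptions~\ref{as:G} and~\ref{as:M}. It gives a $C^1$ time-invariant feedback that respects the CBF of \cite{source} and an explicit force bound. The target is the only equilibrium, is Lyapunov stable, and attracts almost all safe states. It attracts all rest states if the free space is diffeomorphic to $\R^n$, and those in any prescribed ball around the target otherwise. An ISS estimate holds on compact sets of convergent states, for small disturbances.
\item Theorem~\ref{thm:exp} turns a homogeneous periodic stabilizer with at least two inputs into a continuous time-invariant force feedback with local exponential convergence from rest.
\item Proposition~\ref{prop:kin} exhibits free spaces in which velocity feedback cannot even keep a given compact set of poses robustly safe. Force feedback can do so from rest.
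\end{enumerate}
To our knowledge, stabilization from all nearby rest states by continuous static feedback is new even for the unicycle.

The design reverses the logic of backstepping, which makes the graph of a velocity law attractive. We make such a graph repelling in two directions. The velocity then settles on a small closed curve, and its position on this curve serves as a clock. No controller state is added. The motion driven by the clock follows ideas of Coron and Pomet \cite{coron,pomet} and uses conjugated flows as in \cite{agrachev}. The motion on the graph is confined by nested solid tori. This exploits the fact that, in dimension at least three, a stable equilibrium need not have the index of a sink \cite{bonatti}.

Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:main} contains the constructions and the main theorem. Section~\ref{sec:further} treats exponential rates and velocity control, and Section~\ref{sec:concl} concludes.

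\section{Preliminaries}\label{sec:prelim}

\textit{Notation:} Smooth means $C^\infty$, $|\cdot|$ is the Euclidean norm, and $e_i$ are the standard basis vectors. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. For a vector field $Y$, $\exp Y$ is its time-one map, $YW$ is the derivative of a function $W$ along $Y$, and $\Phi^*Y$ is its pullback by $\Phi$. For $z\in\R^m$ we write $\Pi z:=z_1+\mathrm{i}z_2\in\mathbb C$.

A smooth function $\eta>0$ on a manifold is called \emph{small enough} if $\eta$ and its first two derivatives lie below a suitable positive continuous function. Such $\eta$ exist, by a partition of unity. A locally finite family of smallness conditions can be imposed at once.

We use three standard facts.
\begin{itemize}
\item[(F1)] The interior of a compact connected manifold carries a proper Morse function $W\ge0$ with finitely many critical points. Its only local minimum has value $0$ and can be placed at any given point \cite{kr}.
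\item[(F2)] In a connected manifold of dimension at least two, take two lists of $L$ disjoint smoothly embedded parametrized compact arcs. Some compactly supported diffeomorphism carries the first list to the second. This follows from the disc theorem \cite[Ch.~8]{hirsch}.
\item[(F3)] A controllable smooth periodic linear system is exponentially stabilized by a smooth periodic linear feedback, with a periodic quadratic Lyapunov function \cite{bittanti}.
\end{itemize}

Let $X$ be a locally Lipschitz vector field. We model all imperfections by
\begin{equation}\label{eq:dist}
\dot x=X(x)+d(t),
\end{equation}
where $d$ is measurable and may point in any direction. On compact sets this covers slip, measurement errors, and actuator dead zones.

\begin{lemma}\label{lem:robust}
Let $U$ be compact and $O$ open. Suppose that each solution of $\dot x=X(x)$ from $U$ stays in $O$ and lies in $\inte U$ at some time $t\ge1$. Then there are $\delta>0$ and a compact subset of $O$ that contains all solutions of \eqref{eq:dist} from $U$ with $\|d\|_\infty\le\delta$.
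\end{lemma}

\begin{proof}
By continuous dependence, each $x\in U$ has a neighborhood, a time $t_x\ge1$, and a bound $\delta_x>0$ with the following property. Solutions from that neighborhood with $\|d\|_\infty\le\delta_x$ stay in a compact subset of $O$ until time $t_x$, and are then in $U$. Take a finite subcover and iterate.
\end{proof}

\section{Problem Formulation and Main Results}\label{sec:main}

Consider the system
\begin{equation}\label{eq:sys}
\dot q=G(q)v,\qquad \dot v=u,
\end{equation}
with pose $q\in\R^n$, velocity $v\in\R^m$, and $2\le m<n$. Some coordinates of $q$ may be angles read modulo $2\pi$. The state is $x=(q,v)$ and the target is $x=0$. A \emph{rest state} is a state with $v=0$.

\begin{assumption}\label{as:G}
The columns $g_1,\dots,g_m$ of $G$ are smooth, bounded, and pointwise independent. For some $r$, their Lie brackets of length at most $r$ span $\R^n$ at every point.
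\end{assumption}

Obstacles are described by a smooth function $h_0(q)$ with $h_0(0)>0$. The free space $M$ is the component of $\{h_0>0\}$ that contains $0$. Following \cite{source}, define the CBF and the open safe set by
\[
h(q,v):=h_0(q)-|v|^2,\qquad \C:=\{(q,v):q\in M,\ h(q,v)>0\}.
\]
We also allow the unconstrained case. There $\C$ is the whole state space, $\nabla h_0$ is read as $0$, and conditions on $h$ are dropped.

\begin{assumption}\label{as:M}
$M$ is diffeomorphic to the interior of a compact manifold.
\end{assumption}

The robot of \cite{source} has the form \eqref{eq:sys} with $n=3$ and $m=r=2$, after the torque transformation used there and a scaling of the velocities. Its heading ranges over $\R$. Assumption~\ref{as:M} holds for finitely many disjoint disc obstacles. If the free planar region is simply connected, then $M$ is diffeomorphic to $\R^3$.

We seek a feedback $u(q,v)$ that keeps $\C$ invariant, makes the origin stable, and parks the robot from rest.

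Fix a smoothly embedded closed $n$-ball $D\subset M$ with $0\in\inte D$. It need not be small or round. Choose $W$ as in (F1), with its minimum at $0$. Compose it with a diffeomorphism of $M$ that fixes $0$ and shrinks $D$, so that
\begin{equation}\label{eq:D}
50\max_DW<\text{every positive critical value of }W.
\end{equation}
If $M$ is diffeomorphic to $\R^n$, take $W$ with no critical point other than $0$. Put $N:=M\setminus\{0\}$, and note that $\log W$ is proper on $N$.

\subsection{Construction of the Clock}

Let $\Gamma\subset\R^m$ be the circle of points $\Gamma(\phi)=(\cos\phi,\sin\phi,0,\dots,0)$. We show that the robot can descend $W$ while its velocity, up to a scale factor and a small offset, runs along one fixed simple closed curve.

\begin{proposition}[Descent cycle]\label{prop:clock}
Let $\kappa_0:N\to\R^m$ be smooth. There are a diffeomorphism $\Theta$ of $\R^m$ with compact support disjoint from $\ker\Pi$, and smooth positive functions $\rho(q,\phi)$ and $\eta(q)$, with the following properties. Put $\kappa:=\eta\kappa_0$ and $c:=\Theta\circ\Gamma$. Then $|\kappa|\le1/4$ and $\Theta(-\kappa)=-\kappa$. The $2\pi$-periodic equation
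\begin{equation}\label{eq:slow}
\frac{dq}{d\phi}=\rho(q,\phi)\,G(q)\big(c(\phi)+\kappa(q)\big)
\end{equation}
is complete on $N$. After a small change of $W$ near its critical points in $N$, which preserves \eqref{eq:D}, there is a smooth periodic function $V(q,\phi)$ such that:
\begin{itemize}
\item[(a)] $W/9\le V\le9W$, and $V$ does not increase along \eqref{eq:slow}.
\item[(b)] The complete solutions on which $V$ is constant are periodic orbits, one for each critical point of $W$ in $N$. On each of them $V$ equals the corresponding critical value. Each is hyperbolic and has an unstable direction.
\end{itemize}
\end{proposition}

\begin{proof}
Take a basis $d_1,\dots,d_m$ of $\R^m$ with all $\Pi d_i\ne0$, and put $Y_i:=Gd_i$. The motion below has $L$ stages, where $L$ depends only on $m$ and $r$. Fix a smooth $b>0$ on $N$ with $2b|Y_iW|\le W(\log2)/L$ for all $i$. Every field $aY_i$ with $|a|\le2b$ is complete on $N$. During $L$ unit-time stages along such fields, $W$ changes by a factor of at most $2$.

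\emph{Step 1: a spanning family.} For $j\in\mathbb Z$ let $K_j:=\{2^j\le W\le2^{j+1}\}$. Take cutoffs $\psi_j$ equal to $1$ near $K_j$ and supported in $\{2^{j-1/3}<W<2^{j+4/3}\}$. Cutoffs of equal parity have disjoint supports. For constants $\lambda_j>0$ put
\[
a_0:=\sum_{j\text{ even}}\lambda_j\psi_j,\qquad a_1:=\sum_{j\text{ odd}}\lambda_j\psi_j.
\]
Let $\mathcal Z$ be the finite list of fields $\Phi^*Y_i$, where $\Phi$ is a composition of at most $r-1$ maps $\exp(a_0Y_k)$ or $\exp(a_1Y_k)$. As $\lambda\to0$, uniformly on compact sets,
\[
\lambda^{-k}\big((\exp\lambda Y_{i_1})^*-I\big)\cdots\big((\exp\lambda Y_{i_k})^*-I\big)Y_i
\longrightarrow[Y_{i_1},[\dots,[Y_{i_k},Y_i]]].
\]
Hence $\mathcal Z$ spans $\R^n$ on $K_j$ when $\lambda_j$ is small. Choose all $\lambda_j$ in this way, with $a_0,a_1<b$.

\emph{Step 2: exact descent.} Let $\mu>0$ be a smooth function on $N$. Let $P_0$ be the composition of the maps $\exp(-\mu(ZW)Z)$ over $Z\in\mathcal Z$. Along each of these flows, $\dot W=-\mu(ZW)^2$. Thus $W\circ P_0<W$ except at critical points of $W$.

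At a critical point $p\in N$, let $E$ be the Hessian of $W$ and $A:=DP_0(p)$. The same argument for the linearized flows gives $A^\top EA-E<0$. So $A$ has no eigenvalue of modulus one. Since $E$ is not positive definite, $A$ has an eigenvalue of modulus greater than one.

For $Z=\Phi^*Y_i$ we have
\[
\exp(fZ)=\Phi^{-1}\circ\exp\big((f\circ\Phi^{-1})Y_i\big)\circ\Phi .
\]
With $\mu$ small enough, $P_0$ is therefore a composition of maps $\exp(aY_i)$ with $|a|<b$.

\emph{Step 3: positive speeds.} The isotopy $\exp(tbY_i)\circ\exp(taY_i)$, $0\le t\le1$, is generated by
\[
b\,\big(1+(a/b)\circ\exp(-tbY_i)\big)\,Y_i ,
\]
whose coefficient lies in $(0,2b)$. Following it by the unit-time flow of $b\cdot(-Y_i)$ gives $\exp(aY_i)$. So $P_0$ results from $L$ stages $\dot q=\alpha_l(q,t)G(q)w_l$, $0\le t\le1$, with $0<\alpha_l<2b$ and $w_l\in\{\pm d_i\}$.

Choose disjoint closed intervals $I_1<\dots<I_L$ in $(0,2\pi)$. Choose disjoint segments on the rays $\R_{>0}w_l$. By (F2), applied in $\R^m\setminus\ker\Pi$, there is $\Theta$ with $c(\phi)=s_l(\phi)w_l$ and $s_l>0$ on $I_l$. Let $\tau_l:I_l\to[0,1]$ be smooth, onto, nondecreasing, and constant near the endpoints. Put
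\[
\rho_0(q,\phi):=\tau_l'(\phi)\,\alpha_l(q,\tau_l(\phi))/s_l(\phi)\quad\text{on }I_l,
\]
and $\rho_0:=0$ elsewhere. The period map of $dq/d\phi=\rho_0Gc$ is $P_0$.

\emph{Step 4: perturbation.} Put $\rho:=\rho_0+\eta$ with $\eta$ small enough. The claims on $\kappa$ then hold, \eqref{eq:slow} is complete, and $W$ changes by a factor of at most $3$ within a period. The period map $P$ is as close to $P_0$ as we wish on each $K_j$, and is $C^2$-close near the critical points.

Near each critical point $p$, the map $P$ has a hyperbolic fixed point $p'$ with an unstable direction. Compose $W$ with a $C^2$-small diffeomorphism, supported near the critical points, that sends each $p'$ to $p$. Then $W\circ P-W$ vanishes at $p'$ together with its gradient. Its Hessian is negative definite on a fixed ball around $p$. Outside these balls the strict inequality of Step~2 persists. Hence $W\circ P<W$ except at the points $p'$.

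Let $\tau:[0,2\pi]\to[0,1]$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ near $2\pi$. Along the solution with $q(0)=q_0$ define
\[
V(q(\phi),\phi):=(1-\tau(\phi))\,W(q_0)+\tau(\phi)\,W(Pq_0).
\]
This function is smooth and periodic, and it satisfies (a) and (b).
\end{proof}

\subsection{Construction of the Trapping Field}

The clock does not run at its center, where the robot moves in the direction $G\kappa_0$. To exclude undesired equilibria, $\kappa_0$ must not vanish. For stability, its flow must not carry the robot away from the target.

\begin{proposition}[Nested traps]\label{prop:traps}
There are a smooth $\kappa_0:N\to\R^m$ with $\Pi\kappa_0\ne0$ everywhere, and compact neighborhoods $T_j=\{B_j\le3\}\subset M$ of $0$ whose diameters tend to zero. Each $B_j$ is smooth near $T_j$, and
\[
B_j(0)=0,\qquad T_{j+1}\subset\{B_j<1\},\qquad dB_j\,G\kappa_0<0\ \text{ on }\{1\le B_j\le3\}.
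\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\subsection{Safety-Critical Control Design}

Fix $\varepsilon\in(0,1)$, and apply Proposition~\ref{prop:clock} to the field of Proposition~\ref{prop:traps}. The controller brakes until the speed is low and then runs the clock.

\emph{Braking.} Put $\ell:=\frac12G^\top\nabla h_0$, so that $\dot h=2v^\top(\ell-u)$. Choose smooth functions $\bar u$ and $s>0$ on $M$ with
\[
|\ell|+\varepsilon/2\le\bar u\le|\ell|+\varepsilon,\qquad 2s\le\varepsilon/2,\qquad 4s|\ell|<\varepsilon(h_0-4s^2).
\]
Let $u_b:=-k(q,v)v$. Here $k=1$ for $|v|\le s$, $k=\bar u/|v|$ for $|v|\ge2s$, and $k$ is a smooth convex combination of the two in between.

\emph{Oscillator.} Let $\sigma>0$ be a smooth function on $N$, to be chosen small enough. For $q\in N$ introduce velocity coordinates $y$ and $z$ by
\begin{equation}\label{eq:z}
v=\sigma(q)\big(\kappa(q)+y\big),\qquad y=\Theta(z).
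\end{equation}
Write $z=(\zeta,z')$, where $\zeta=\Pi z$ and $z'\in\R^{m-2}$, and put $\phi:=\arg\zeta$. Let $\nu$ be smooth and nonincreasing, with
\[
\nu=1\text{ on }[0,3/4],\qquad\nu(1)=0,\qquad\nu'(1)<0,\qquad\nu=-1\text{ on }[2,\infty).
\]
Let $\psi(z)$ be a cutoff equal to $1$ near $\Gamma$ and supported in $\{|\zeta|>1/2,\ |z|<2\}$. The desired dynamics $\dot z=F(q,z)$ are
\begin{equation}\label{eq:osc}
\dot\zeta=\Big(\nu(|z|)+\mathrm{i}\,\psi(z)\frac{\sigma(q)}{\rho(q,\phi)}\Big)\zeta,\qquad\dot z'=-z'.
\end{equation}
On the invariant set $\{z\in\Gamma\}$, the pose obeys \eqref{eq:slow}.

\emph{Control law.} Take $R\ge2$ such that $\Theta(z)=z$ for $|z|\ge R$. Let $\vartheta$ be a cutoff equal to $1$ on $[0,R]$ and to $0$ on $[R+1,\infty)$. Set $u:=u_b$ for $q=0$, and for $q\in N$ set
\begin{equation}\label{eq:law}
u:=u_b+\sigma H,\qquad
H(q,y):=\vartheta(|y|)\Big[\Big(1+\frac{\dot\sigma}{\sigma}\Big)(\kappa+y)+\dot\kappa+D\Theta(z)F(q,z)\Big].
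\end{equation}
Here $\dot\sigma/\sigma=d\sigma\,G(\kappa+y)$ and $\dot\kappa=\sigma D\kappa\,G(\kappa+y)$ are functions of the state. The next theorem uses this law, with a change of time scale near the origin.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:G} and~\ref{as:M} hold, and let $D$ and $\varepsilon$ be as above. There are a feedback $u\in C^1(\C;\R^m)$, smooth away from the origin, and a submanifold $S\subset\C$ of codimension two that contains no rest state, with the following properties.
\begin{itemize}
\item[(i)] Solutions exist for all $t\ge0$ and stay in $\C$. Moreover,
\[
\dot h\ge-\varepsilon h,\qquad|u|\le\tfrac12|G^\top\nabla h_0|+\varepsilon .
\]
\item[(ii)] The origin is the only equilibrium, and it is Lyapunov stable.
\item[(iii)] The set $\mathcal B$ of states that converge to the origin has full measure in $\C$ and contains $D\times\{0\}$. If $M$ is diffeomorphic to $\R^n$, then $\mathcal B=\C\setminus S$, so $\mathcal B$ contains every rest state.
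\item[(iv)] For each compact $K\subset\C\setminus S$ there is $\delta>0$ such that all solutions of the disturbed closed loop \eqref{eq:dist} from $K$, with $\|d\|_\infty\le\delta$, stay in a compact subset of $\C$. If $K\subset\mathcal B$, there are also $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that these solutions satisfy
\begin{equation}\label{eq:iss}
|x(t)|\le\beta(|x(0)|,t)+\gamma(\|d\|_\infty),\qquad t\ge0 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Call $\mathcal L:=\{q\in N,\ |z|\le R+1\}$ the \emph{layer}. Outside it, $u=u_b$. We impose several smallness conditions on $\sigma$. Each involves only objects fixed before $\sigma$. Steps 1--4 concern the law \eqref{eq:law}.

\emph{Step 1: regularity and safety.} Take $\sigma\le|q|$ so small that $\mathcal L\subset\{|v|<s\}$. Then $u$ is continuous, and it is smooth away from the origin. The partial derivatives of $\sigma H$ with respect to $v$ and $q$ are
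\[
\partial_yH\qquad\text{and}\qquad H\,d\sigma+\sigma\partial_qH-\partial_yH\,\big((\kappa+y)\,d\sigma+\sigma D\kappa\big).
\]
For $\sigma$ small enough, these and $H$ are bounded independently of $\sigma$. So $u$ is locally Lipschitz. Decreasing $\sigma$ gives $|u|\le\varepsilon$, $\dot h\ge-\varepsilon h$, and $|\dot W|\le W$ on $\mathcal L$.

Differentiating \eqref{eq:z} shows that \eqref{eq:osc} holds for $|z|\le R$. For $R\le|z|\le R+1$ it gives
\[
\dot z=-z-(1-\vartheta)\big[\kappa+\dot\kappa+(\dot\sigma/\sigma)(\kappa+z)\big].
\]
The bracket has norm at most $1$ for $\sigma$ small enough, so $\frac{d}{dt}|z|\le-1$ there. Since $|\dot W|\le W$, the pose cannot leave $N$ in finite time. Thus a solution that enters $\mathcal L$ stays there forever, and has $|z|\le R$ after one time unit.

Outside $\mathcal L$ we have $|u|\le\bar u$. There $\dot h\ge0$ if $|v|\ge2s$, and $\dot h\ge-2|\ell||v|\ge-\varepsilon h$ otherwise. Also $\frac{d}{dt}|v|\le-\min\{|v|,\varepsilon/2\}$. Since $G$ is bounded, this proves (i).

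Suppose a solution never enters $\mathcal L$. Then $|v|=O(e^{-t})$, so $q$ has a limit $q_\infty$. If $q_\infty\notin M$, then $h\to0$ and $h(t)\le\int_t^\infty2|\ell||v|=O(e^{-t})$. This contradicts $h(t)\ge h(0)e^{-\varepsilon t}$. If $q_\infty\in N$, then $(q_\infty,0)\in\inte\mathcal L$, which is also impossible. Hence the solution converges to the origin.

A rest state with $q\ne0$ has $z=-\kappa(q)$. There $\dot\zeta=\zeta=-\Pi\kappa\ne0$, so the origin is the only equilibrium.

\emph{Step 2: the two phases in the layer.} The open set $\{q\in N,\ |z|<R\}$ is forward invariant. So are its subsets $\{\zeta=0\}$ and $\{\zeta\ne0\}$. Let $S$ consist of the states whose solutions reach the first of these subsets. Pulling back by the flow shows that $S$ is a submanifold of codimension two. By Step~1, it contains no rest state.

Let $t_0$ be the time at which a solution enters $\mathcal L$. Let $t_1\ge t_0$ be the first time at which $|z|\le R$ and $|\zeta|\ge1/2$. For $|z|\le R$, the pair $(|\zeta|,z')$ obeys an autonomous equation independent of $\sigma$. After a bounded time $|z'|\le1/4$, and from then on $\dot\zeta=\zeta$ while $|\zeta|\le1/2$. So $t_1=\infty$ exactly on $S$. The point $(|\zeta|,z')=(1,0)$ is exponentially stable and attracts all points with $\zeta\ne0$. Consequently
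\begin{equation}\label{eq:int}
\int_{t_0}^{t_1}|z|\,dt\le C_0,\qquad\int_{t_1}^\infty\operatorname{dist}(z,\Gamma)\,dt\le C_0,
\end{equation}
where $C_0$ depends only on $\nu$ and $R$.

\emph{Step 3: convergence.} For $t\ge t_1$,
\[
\dot V=\frac\sigma\rho\big[\partial_\phi V+\rho\,d_qV\,G(c+\kappa)\big]
+\frac\sigma\rho(\psi-1)\,\partial_\phi V+\sigma\,d_qV\,G\big(\Theta(z)-c(\phi)\big).
\]
The bracket is nonpositive by Proposition~\ref{prop:clock}. Both $\psi-1$ and $\Theta(z)-c(\phi)$ are bounded by a constant times $\operatorname{dist}(z,\Gamma)$. So $\dot V\le V\operatorname{dist}(z,\Gamma)/C_0$ for $\sigma$ small enough. By \eqref{eq:int}, $V$ converges and
\begin{equation}\label{eq:V}
V(t)\le eV(t_1)\le25\,W(q(t_1)),\qquad t\ge t_1 .
\end{equation}

If $V\to0$, the state tends to the origin. Otherwise its $\omega$-limit set is a compact connected invariant subset of $\{z\in\Gamma\}$ on which $V$ is constant. It is therefore one of the periodic orbits of Proposition~\ref{prop:clock}(b). The directions normal to $\{z\in\Gamma\}$ are contracting, so these orbits are hyperbolic saddles of the closed loop. Their stable manifolds have measure zero. Thus almost all states converge to the origin. If $M$ is diffeomorphic to $\R^n$, there are no such orbits, and all states outside $S$ converge.

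From a rest state $(q_0,0)$ with $q_0\ne0$, we have $t_1=-\log(2|\Pi\kappa(q_0)|)$. This is continuous in $q_0$ and independent of $\sigma$. Hence $W(q(t_1))\le2W(q_0)$ for $\sigma$ small enough. For $q_0\in D$, inequalities \eqref{eq:D} and \eqref{eq:V} exclude the periodic orbits. So $D\times\{0\}\subset\mathcal B$.

\emph{Step 4: stability.} The collars $\{1\le B_j\le3\}$ form a locally finite family of compact subsets of $N$. Also, $|\Theta(z)|$ is at most a constant times $|z|$. For $\sigma$ small enough, all states of $\mathcal L$ over the $j$th collar therefore satisfy
\begin{equation}\label{eq:B}
\dot B_j=\sigma\,dB_j\,G\kappa+\sigma\,dB_j\,G\,\Theta(z)\le-c_j+\frac{|z|}{4C_0},\qquad c_j>0 .
\end{equation}
Extend $\sigma\kappa$ by $0$ at $q=0$. For small constants $s_j>0$ tending to zero, put
\[
U_j:=\{(q,v):q\in T_j,\ B_j(q)\le2,\ |v-\sigma\kappa|\le s_j\}.
\]
This is a compact neighborhood of the origin.

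A state of $U_j$ outside $\mathcal L$ has $|v|\le2s_j$. Braking moves its pose by $O(s_j)$. So, for small $s_j$, every solution from $U_j$ has $B_j\le9/4$ until it enters $\mathcal L$. By \eqref{eq:int} and \eqref{eq:B}, it then has $B_j\le5/2$ until $t_1$. After $t_1$, \eqref{eq:V} gives $W\le225\max_{T_j}W$. In the layer, $|v|\le(R+2)|q|$. We conclude:
\begin{itemize}
\item[(A)] Solutions from $U_j$ stay in a ball about the origin whose radius tends to zero as $j\to\infty$.
\end{itemize}
This proves (ii). We also claim:
\begin{itemize}
\item[(B)] For large $j$, each solution from $U_j$ meets $\inte U_j$ at arbitrarily late times.
\end{itemize}
Outside $S$, the solution converges to the origin, because (A) keeps it away from the periodic orbits. On $S$, it stays in $T_j$ and has $z\to0$, so $|v-\sigma\kappa|\to0$. By \eqref{eq:int} and \eqref{eq:B}, it cannot remain in the collar forever. This proves (B).

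It remains to identify $\mathcal B$ when $M$ is diffeomorphic to $\R^n$. So far we know that $\C\setminus S\subset\mathcal B$. Some states of $S$ might converge as well. To exclude this we use property \eqref{eq:back} of Appendix~\ref{app}, which provides an inner collar $\{B_j\in[\frac14,\frac12]\}$ on which $dB_j\,G\kappa_0>0$. For $\sigma$ small enough, $\dot B_j\ge-|z|/(8C_0)$ there. On $S$ we have $t_1=\infty$, so by \eqref{eq:int} no solution in $S$ crosses an inner collar inward after time $t_0$. Since $q(t_0)\notin T_j$ for large $j$, such a solution does not converge to the origin. Thus $S\cap\mathcal B=\emptyset$, and (iii) is proved.

\emph{Step 5: from Lipschitz to $C^1$.} Let $X$ be the closed-loop field. Let $\Lambda$ be smooth and nondecreasing, with $\Lambda(a)=a$ near $0$ and $\Lambda=1$ on $[1,\infty)$. For small $R_0>0$ put
\[
\lambda(x):=\Lambda(|x|^2/R_0^2),\qquad\Psi(q,v):=(q,\lambda v).
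\]
The map $\Psi$ is a homeomorphism of $\C$ and a diffeomorphism away from the origin. It fixes all rest states and all states with $|x|\ge R_0$. The field $\Psi_*(\lambda X)$ again has the form \eqref{eq:sys}, with a feedback $\tilde u$ given by
\[
\tilde u\circ\Psi=\lambda\big((X\lambda)\,v+\lambda u\big).
\]
Near the origin the right side is $O(|x|^5)$ and has derivative $O(|x|^4)$, while $(D\Psi)^{-1}=O(|x|^{-2})$. So $D\tilde u\to0$ at the origin, and $\tilde u$ is $C^1$.

Since $|X(x)|=O(|x|)$, we have $|\tilde u|=O(R_0)$ on the ball $|x|\le R_0$. Hence (i) holds for $\tilde u$ when $R_0$ is small. The new orbits are the images of the old ones under $\Psi$. Replacing $S$ and $U_j$ by their images preserves (ii), (iii), (A), and (B). From now on we use $\tilde u$.

\emph{Step 6: disturbances.} Let $K\subset\C\setminus S$ be compact. Let $U$ be the union of $K$, one $U_j$ with $j$ large, and compact neighborhoods of the periodic orbits that avoid $S$. By Step~3 and (B), Lemma~\ref{lem:robust} applies with $O=\C$. This proves the first part of (iv).

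Now let $K\subset\mathcal B$ and $a>0$. By (A), (B), and Lemma~\ref{lem:robust}, there are $j$ and $\delta_a>0$ such that solutions from $U_j$ with $\|d\|_\infty\le\delta_a$ keep $|x|<a$. Every nominal solution from $K$ reaches $\inte U_j$. Decrease $\delta_a$ so that, by compactness, all disturbed solutions from $K$ reach $U_j$ by a common time. Thus $|x(t)|<a$ whenever $\|d\|_\infty\le\delta_a$ and either $|x(0)|$ is small or $t$ is large.

Let $a_0$ bound all solutions in the first part of (iv), and let $a_i:=2^{-i}a_0$. Take the corresponding thresholds $\delta=\delta_0>\delta_1>\cdots$ tending to $0$. Choose $\gamma\in\mathcal K$ with $\gamma\ge a_i$ on $(\delta_{i+1},\delta_i]$. Then $\max\{|x(t)|-\gamma(\|d\|_\infty),0\}$ is bounded. It tends to zero uniformly as $|x(0)|\to0$, and also as $t\to\infty$. It is therefore bounded by a $\mathcal{KL}$ function, which gives \eqref{eq:iss}.
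\end{proof}

\begin{remark}
The exceptions in (iii) cannot be removed. Given (ii), Brockett's condition for \eqref{eq:sys} forces nonconvergent states in every neighborhood of the origin \cite{bloch}. Also, suppose that the origin is stable and that all rest states converge safely. Then the solutions from rest contract $M$ to a point. So in a noncontractible free space some rest states must fail to converge.
\end{remark}

\section{Exponential Rates and Comparison with Velocity Control}\label{sec:further}

\subsection{Exponential Convergence from Rest}

The velocity can serve as a clock in systems with drift as well. Consider
\begin{equation}\label{eq:casc}
\dot\xi=f(\xi,v),\qquad\dot v=u,\qquad\xi\in\R^n,\quad v\in\R^m,\quad m\ge2,
\end{equation}
with $f$ smooth. Let $\Delta_\lambda\xi:=(\lambda^{w_1}\xi_1,\dots,\lambda^{w_n}\xi_n)$ with positive integer weights. Let $\|\xi\|$ be positive and smooth for $\xi\ne0$, with $\|\Delta_\lambda\xi\|=\lambda\|\xi\|$.

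\begin{theorem}\label{thm:exp}
Suppose that $\Delta_\lambda^{-1}f(\Delta_\lambda\xi,\lambda v)\to f_0(\xi,v)$ locally uniformly as $\lambda\downarrow0$. Suppose that there is a continuous time-periodic law $a(\xi,t)$, with $a(\Delta_\lambda\xi,t)=\lambda a(\xi,t)$, that makes $\dot\xi=f_0(\xi,a(\xi,t))$ uniformly asymptotically stable. Then there are a continuous feedback $u(\xi,v)$, smooth away from the origin, and constants $C_1,c_1>0$ with the following property. Every solution of \eqref{eq:casc} with $v(0)=0$ and $\xi(0)$ near $0$ satisfies
\[
\|\xi(t)\|+|v(t)|\le C_1\|\xi(0)\|e^{-c_1t},\qquad t\ge0 .
\]
\end{theorem}

\begin{proof}
Choose a multiple $T$ of the period such that, under $a$, $\|\xi(0)\|=1$ implies $\|\xi(T)\|\le1/4$. Let $|a|\le A\|\xi\|$. For $\epsilon>0$, take a smooth $1$-periodic loop $p$ in the ball $|y|<A+1$ that passes within $\epsilon$ of every point of $\{|y|\le A\}$.

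A partition of unity on $\{\|\xi\|=1\}\times\R/T\mathbb Z$ gives smooth positive probability densities $\mu(\xi,\phi,\cdot)$ on $\R/\mathbb Z$ that put mass at least $1-\epsilon$ where $\big|p-a(\xi,\phi)/\|\xi\|\big|<2\epsilon$. Extend $\mu$ to be invariant under $\Delta_\lambda$. Consider
\begin{equation}\label{eq:avg}
\frac{d\xi}{d\phi}=\mu(\xi,\phi,J\phi/T)\,f_0\big(\xi,\|\xi\|c(\phi)\big),\qquad c(\phi)=p(J\phi/T),\quad J\in\mathbb N .
\end{equation}
As $J\to\infty$, its solutions converge to those of the averaged equation. As $\epsilon\to0$, the averaged field converges locally uniformly to $f_0(\xi,a(\xi,\phi))$. By compactness we can fix $\epsilon$, and then $J$, so that $\|\xi(T)\|\le\|\xi(0)\|/3$.

Approximate $c$ in $L^1$ by a step function with distinct nonzero values in the same ball. Since $m\ge2$, some simple closed curve in this ball passes through $0$ and then through these values in order. Parametrize it to linger near each value. This gives a smooth embedded $T$-periodic loop, as close to $c$ in $L^1$ as we wish, with value $0$ at $\phi=0$. Call this loop $c$, and replace $f_0$ by $f$ in \eqref{eq:avg}. For small $\xi(0)$ we still have $\|\xi(T)\|\le\|\xi(0)\|/2$. Also, $|\frac{d}{d\phi}\log\|\xi\||$ is bounded.

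On the submanifold $\Sigma:=\{\xi\ne0,\ v=\|\xi\|c(\phi)\}$, the phase $\phi$ is a smooth function of the state. Define there
\[
u:=\big(d\|\xi\|\cdot f(\xi,v)\big)\,c(\phi)+\|\xi\|\,c'(\phi)/\mu(\xi,\phi,J\phi/T).
\]
Extend $u$ using a tubular neighborhood of the curve $c$ and a cutoff, both in the variable $v/\|\xi\|$, and set $u=0$ at $\xi=0$. The result is smooth away from the origin, and $|u|=O(\|\xi\|)$.

The set $\Sigma$ is invariant and contains every state $(\xi,0)$ with $\xi\ne0$. On it $dt/d\phi=\mu$, which lies between two positive constants. This gives the estimate. Finally, near the origin the derivative of a smooth homogeneous norm of $(\xi,v)$ is at most a constant times that norm. So the only solution from the origin is the constant one.
\end{proof}

For \eqref{eq:sys} in privileged coordinates, $f_0$ is the nilpotent approximation, and \cite{mcloskey,mps} provide the periodic law. So Theorem~\ref{thm:exp} applies under Assumption~\ref{as:G}.

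It also applies to a rigid body with torques about two principal axes that have unequal moments of inertia. After a feedback transformation, $v=(\omega_1,\omega_2)$, and $\xi$ consists of the Rodrigues parameters and $\omega_3$, with weights $(1,1,2,2)$. The periodic law is given in \cite{spacecraft}.

\subsection{What Velocity Feedback Cannot Do}

Under a continuous law $v=k(q)$, an estimate like \eqref{eq:iss} from all poses near $0$ would mean asymptotic stability, which is impossible \cite{brockett,ryan}. The robust safety in Theorem~\ref{thm:main}(iv) can also be out of reach. The following argument is a variant of the Euler characteristic obstruction in \cite{kk}.

\begin{proposition}\label{prop:kin}
Consider the kinematic unicycle on $\R^3$. Let $Q$ be a compact smooth domain with a boundary component $\Sigma$ of genus at least two. Let $K$ be $Q$ with an open collar of $\partial Q$ removed. For every continuous $k$ and every $\delta>0$, some solution of $\dot q=G(q)k(q)+d$ with $\|d\|_\infty\le\delta$ leads from $K$ out of $Q$.
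\end{proposition}

\begin{proof}
Suppose not. After halving $\delta$, we may take $k$ smooth. The converse barrier theorem \cite{ratschan,liu} gives a $C^1$ function $b$ with $b\ge0$ on $K$, $b<0$ outside $Q$, and $db\,Gk>0$ on $\{b=0\}$. The compact surface $\{b=0\}$ is transverse to the planes $\operatorname{im}G$, so it carries a line field. Its components are therefore tori. Those in the collar of $\Sigma$ separate the two ends of that collar, so one of them projects onto $\Sigma$ with nonzero degree. No such map exists from a torus to a surface of higher genus.
\end{proof}

An example is a room with two pillars, with the heading restricted to an interval and the corners of $Q$ rounded. Theorem~\ref{thm:main}(iv) makes all of $K\times\{0\}$ robustly safe under force control. There is no velocity law with this property that one could backstep.

\section{Conclusions}\label{sec:concl}

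For the force-controlled robots considered here, Brockett's obstruction need not affect any rest state near the target. One $C^1$ time-invariant feedback gives safety, a unique equilibrium, Cartesian stability, and a small-disturbance ISS estimate from rest on a prescribed ball of poses. In free spaces diffeomorphic to $\R^n$ it parks from every pose at rest.

These are existence results, and we report no simulations. Theorem~\ref{thm:main} gives no convergence rate and no lower bound on the disturbance margin. Theorem~\ref{thm:exp} gives a rate, but it is local, uses a different feedback, and concerns only initial states with $v=0$. A closed-form law with both sets of properties remains to be found.

\appendix
\section{Proof of Proposition~\ref{prop:traps}}\label{app}

We construct $\kappa_0$ and $B_j$ with the additional property
\begin{equation}\label{eq:back}
T_{j+1}\subset\{B_j<\tfrac18\},\qquad dB_j\,G\kappa_0>0\ \text{ on }\{\tfrac14\le B_j\le\tfrac12\}.
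\end{equation}
Let $\mathcal A:=\{v\in\R^m:\Pi v\notin(-\infty,0]\}$. This set is open, dense, and star-shaped about $e_1$.

A trajectory of $\dot q=G(q)v$ is \emph{regular} on an interval if its linearization is controllable there. Equivalently, the adjoint equation has no nonzero solution $p$ with $pG\equiv0$. Regularity is preserved by small changes of the initial point and by $L^1$-small changes of the control.

\emph{Step 1: regular controls are dense.} This is a simple case of the genericity results in \cite{coron,sontag}. Fix a smooth control on $[a,b]$ and the state at one endpoint. Consider perturbations in $C_c^\infty((a,b);\R^m)$ of sup norm less than a given number. Let $\mathcal U$ be the set of perturbed controls whose controllability Gramian has the largest rank that occurs.

We claim that $pZ\equiv0$ for every iterated bracket $Z$ of the $g_i$, every $v\in\mathcal U$, and every adjoint solution with $pG\equiv0$. Suppose this holds for $Z$. Differentiation gives
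\[
\sum_iv_i(t)\,p(t)[g_i,Z](q(t))=0 .
\]
Add to $v$ a bump in the direction $e_i$, centered at $t\in(a,b)$, with fixed small height and width tending to zero. The Gramians converge, so the new controls eventually lie in $\mathcal U$. The ranks being equal, the kernels converge too. Pass to the limit in the identity above at time $t$, and subtract the original identity. This gives $p(t)[g_i,Z]=0$, and the claim follows by induction. By Assumption~\ref{as:G}, $p=0$. So the controls in $\mathcal U$ are regular.

\emph{Step 2: a closed trajectory.} Let $O\subset M$ be a small ball about $0$. By Step~1 there is a smooth $\mathcal A$-valued control on $[0,1/2]$ whose trajectory from $0$ stays in $O$ and is regular on two disjoint closed intervals $J_1,J_2\subset(0,1/2)$. By Chow's theorem, return to $0$ within $O$ during $[1/2,1]$.

Since $\mathcal A$ is open, dense, and connected, the return control can be approximated in $L^1$ so that the whole control is smooth, $1$-periodic, and $\mathcal A$-valued. By the implicit function theorem, a small correction supported in $J_1$ closes the trajectory again.

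All further perturbations are small in sup norm. Since $Gv\ne0$, there is $\tau>0$ such that no resulting closed curve has a double point at times whose circular distance is at most $\tau$. Divide $[0,1]$ into intervals shorter than $\tau/4$ and than the gap between $J_1$ and $J_2$.

Each such interval $I$ misses some $J_k$. Make the trajectory regular on $I$ by Step~1, fixing the state at the end of $I$ farther from $J_k$. Then restore closure by a correction in $J_k$, which leaves the trajectory on $I$ unchanged. Regularity is an open condition, so we can treat the intervals one after another.

\emph{Step 3: removing double points.} For each $I$, choose $n$ smooth variations supported in $I$ that move the state at its right endpoint in independent directions. Let $\theta$ be the vector of all their coefficients.

Let $0\le t<t'\le1$ with $\tau\le t'-t\le1-\tau$. One interval lies inside $[t,t']$, and another lies in $[0,t]$ or in $[t',1]$. Hence $\theta\mapsto\big(q(1),\,q(t')-q(t)\big)$ is a submersion near $\theta=0$. Apply parametric transversality on the manifold $\{q(1)=0\}$. The pair $(t,t')$ has two dimensions and $n\ge3$. So for almost every small $\theta$ in this manifold, $q(t')\ne q(t)$ for all such pairs. We obtain an embedded regular closed trajectory through $0$, contained in $O$, with control in $\mathcal A$.

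\emph{Step 4: the traps.} Use tubular coordinates along this curve, consisting of a phase and a transverse displacement. The transverse linearization is a controllable periodic linear system. By (F3), there are a smooth feedback $\kappa^O$ near the curve and a function $B$, positive definite and quadratic in the displacement, with $dB\,G\kappa^O<0$ near the curve but off it. On the curve, $\kappa^O$ equals the given control. Scale $B$ so that the tube $\{B\le4\}$ is compact and lies in $O$, and so that this inequality and $\kappa^O\in\mathcal A$ hold in it. We have $B(0)=0$.

Repeat the construction to obtain $\kappa^j$ and $B_j$. At each stage take the next ball inside $\{B_j<1/8\}$, with radius at most $1/j$. The sets $N_j:=\{1/8<B_j<4\}$ are disjoint.

On $N_j$, define $\tilde\kappa^j$ from $\kappa^j$ as follows. Let $\chi$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Multiply $\Pi\kappa^j$ by $e^{\mathrm{i}\pi\chi(B_j)}$, and multiply the other components by $1-2\chi(B_j)$. Then $\tilde\kappa^j=\kappa^j$ for $B_j\ge1$, and $\tilde\kappa^j=-\kappa^j$ for $B_j\le1/2$. Since $\kappa^j\in\mathcal A$, the function $\Pi\tilde\kappa^j$ has the smooth logarithm
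\[
L_j:=\operatorname{Log}\Pi\kappa^j+\mathrm{i}\pi\chi(B_j).
\]
Take cutoffs $\psi_j$ supported in $N_j$ and equal to $1$ on $\{1/4\le B_j\le3\}$. Define $\kappa_0$ by $\Pi\kappa_0:=\exp\sum_j\psi_jL_j$, and let its other components be those of $\sum_j\psi_j\tilde\kappa^j$. Then $\kappa_0$ is smooth on $N$, $\Pi\kappa_0$ never vanishes, and $\kappa_0=\tilde\kappa^j$ on $\{1/4\le B_j\le3\}$. This proves Proposition~\ref{prop:traps} and \eqref{eq:back}.\qed

\begin{thebibliography}{99}

\bibitem{brockett} Brockett, R. W., 1983, ``Asymptotic stability and feedback stabilization,'' \textit{Differential Geometric Control Theory}, Birkh\"auser, pp. 181--191.

\bibitem{ryan} Ryan, E. P., 1994, ``On Brockett's condition for smooth stabilizability and its necessity in a context of nonsmooth feedback,'' SIAM J. Control Optim., \textbf{32}(6).

\bibitem{bloch} Bloch, A. M., Reyhanoglu, M., and McClamroch, N. H., 1992, ``Control and stabilization of nonholonomic dynamic systems,'' IEEE Trans. Autom. Control, \textbf{37}(11).

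\bibitem{coron} Coron, J.-M., 1992, ``Global asymptotic stabilization for controllable systems without drift,'' Math. Control Signals Syst., \textbf{5}.

\bibitem{pomet} Pomet, J.-B., 1992, ``Explicit design of time-varying stabilizing control laws for a class of controllable systems without drift,'' Syst. Control Lett., \textbf{18}.

\bibitem{mcloskey} M'Closkey, R. T. and Murray, R. M., 1997, ``Exponential stabilization of driftless nonlinear control systems using homogeneous feedback,'' IEEE Trans. Autom. Control, \textbf{42}(5).

\bibitem{mps} Morin, P., Pomet, J.-B., and Samson, C., 1999, ``Design of homogeneous time-varying stabilizing control laws for driftless controllable systems via oscillatory approximation of Lie brackets in closed loop,'' SIAM J. Control Optim., \textbf{38}(1).

\bibitem{oriolo} Oriolo, G., De Luca, A., and Vendittelli, M., 2002, ``WMR control via dynamic feedback linearization: design, implementation, and experimental validation,'' IEEE Trans. Control Syst. Technol., \textbf{10}(6).

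\bibitem{transverse} Morin, P. and Samson, C., 2003, ``Practical stabilization of driftless systems on Lie groups: the transverse function approach,'' IEEE Trans. Autom. Control, \textbf{48}(9).

\bibitem{aicardi} Aicardi, M., Casalino, G., Bicchi, A., and Balestrino, A., 1995, ``Closed loop steering of unicycle-like vehicles via Lyapunov techniques,'' IEEE Robot. Autom. Mag., \textbf{2}(1).

\bibitem{astolfi} Astolfi, A., 1996, ``Discontinuous control of nonholonomic systems,'' Syst. Control Lett., \textbf{27}.

\bibitem{bicycle} Todorovski, V., Kim, K. H., Astolfi, A., and Krsti\'c, M., 2026, ``Global exponential stabilization of the kinematic bicycle model of a car in polar coordinates,'' arXiv:2607.26442.

\bibitem{trailer} Todorovski, V., Wang, Y., Ren, Z., Leung, J., and Krsti\'c, M., 2026, ``Global exponential stabilization of the unicycle tractor-trailer in polar coordinates,'' arXiv:2612.12263.

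\bibitem{kk} Kvalheim, M. D. and Koditschek, D. E., 2021, ``Necessary conditions for feedback stabilization and safety,'' arXiv:2106.00215.

\bibitem{desa} de Sa, M. and Ames, A. D., 2026, ``Topological obstructions to the existence of control barrier functions,'' arXiv:2603.18422.

\bibitem{source} Wang, B., Han, T., and Wang, G., 2025, ``Further results on safety-critical stabilization of force-controlled nonholonomic mobile robots,'' arXiv:2510.14931.

\bibitem{han} Han, T. and Wang, B., 2024, ``Safety-critical stabilization of force-controlled nonholonomic mobile robots,'' IEEE Control Syst. Lett., \textbf{8}.

\bibitem{agrachev} Agrachev, A. A. and Caponigro, M., 2009, ``Controllability on the group of diffeomorphisms,'' Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, \textbf{26}(6).

\bibitem{bonatti} Bonatti, C. and Villadelprat, J., 2002, ``The index of stable critical points,'' Topology Appl., \textbf{126}.

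\bibitem{kr} Koditschek, D. E. and Rimon, E., 1990, ``Robot navigation functions on manifolds with boundary,'' Adv. Appl. Math., \textbf{11}.

\bibitem{hirsch} Hirsch, M. W., 1976, \textit{Differential Topology}, Springer.

\bibitem{bittanti} Bittanti, S. and Colaneri, P., 2009, \textit{Periodic Systems: Filtering and Control}, Springer.

\bibitem{spacecraft} Morin, P. and Samson, C., 1997, ``Time-varying exponential stabilization of a rigid spacecraft with two control torques,'' IEEE Trans. Autom. Control, \textbf{42}(4).

\bibitem{ratschan} Ratschan, S., 2018, ``Converse theorems for safety and barrier certificates,'' IEEE Trans. Autom. Control, \textbf{63}(8).

\bibitem{liu} Liu, J., 2022, ``Converse barrier functions via Lyapunov functions,'' IEEE Trans. Autom. Control, \textbf{67}(1).

\bibitem{sontag} Sontag, E. D., 1995, ``Control of systems without drift via generic loops,'' IEEE Trans. Autom. Control, \textbf{40}(7).

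\end{thebibliography}

\end{document}
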